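\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ft}{\tilde f}

\begin{document}
\title{Reaching the Minimax Bound in Weak Lensing\\ with Exact PDF Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cosmic shear can be measured by symmetrizing the probability distribution function (PDF) of a shear estimator. The Cram\'er--Rao bound that this method approaches is the bound for one number per galaxy, and the symmetry it uses is approximate. We find the smallest asymptotic error with which a constant shear can be recovered from the entire images when the galaxy population is unknown, and we construct an estimator that reaches it. The shear need not be small, the point spread function may be anisotropic, and the morphologies are arbitrary. We assume stationary Gaussian noise, and sources that are statistically isotropic about known reference points. The estimator compares the PDFs of pairs of rotated filter outputs in bins with soft edges. No method has a smaller worst-case error, even if it is given the exact distribution of all but an arbitrarily small fraction of the galaxies. The error equals the known-population Cram\'er--Rao bound for every population if and only if the deconvolved and unsheared noise spectrum has a rotational symmetry other than the half turn.
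\end{abstract}

\section{Introduction}

Foreground matter shears the images of distant galaxies, and the statistics of this distortion trace the growth of cosmic structure (Bartelmann \& Schneider 2001). The unlensed images are never seen. What makes the measurement possible is that their orientations are random. It is natural to ask how accurately the shear can be recovered from this fact alone.

Bernstein \& Jarvis (2002) derived optimal weights for ellipticities with a known PDF. Zhang, Zhang \& Luo (2017; ZZL hereafter) avoid this prior knowledge by adjusting a trial shear until the PDF of a corrected quadrupole moment is symmetric. They show that the method, called PDF-SYM, is unbiased and approaches the Cram\'er--Rao (C-R) bound for small bins. Their symmetry is derived for noiseless images to second order in shear, and their bound refers to the PDF of that single moment.

Later work has improved both the accuracy and the precision. Li \& Zhang (2020) found that noise biases PDF-SYM by 1--2\% for faint sources, and removed most of the bias by adding noise. Sun et al.\ (2025) gave a non-perturbative method for large shears. The rotated noise field of Sheldon \& Huff (2017) has been replaced by much weaker ones (Li 2026, who credits a related proposal by Sheldon). Closest to our subject, Lin, Li \& Liu (2026) identify the score of the image likelihood as the optimal estimator and approximate it from simulations. They point out that their optimality statement is for a known population and weak shear. The Bayesian method of Bernstein \& Armstrong (2014) also needs a prior for the population. To our knowledge, neither the best possible error for an unknown population nor an estimator attaining it has been found.

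We obtain both, at finite shear and finite noise. The framework is that of semiparametric statistics (Stein 1956; Bickel 1982), in particular of unbiased estimating functions for mixtures (Lindsay 1983; Amari \& Kawanabe 1997). Optimal use of moment conditions is known to be efficient when nothing else is assumed about the data (Chamberlain 1987). Here much more is known, since every image is a non-negative source plus Gaussian noise. The main step is to prove that this extra structure adds no information to an explicit family of PDF symmetries.

In \S\ref{method} we describe the images and the symmetries. \S\ref{measure} defines the estimator and states the two theorems. Examples are worked out in \S\ref{examples}, and \S\ref{summary} discusses the scope of the results. The proofs are in the appendices.

\section{Exact PDF Symmetrization}\label{method}

\subsection{Images and the Cram\'er--Rao Bound}

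A \emph{source} is a non-negative measure $f$ on the plane with
\begin{equation}\label{size}
\int(1+|x|^2)\,f(dx)\le\Lambda .
\end{equation}
The constant $\Lambda>0$ is arbitrary, and the estimator does not use it. Smooth galaxies, collections of point sources, stars and empty fields are all allowed. A \emph{population} $\Pi$ is a probability law on sources that is invariant under the rotations $R_\theta$ about the origin. The set of all populations is $\cP$.

Write $\ft(k)=\int e^{-ik\cdot x}f(dx)$. A reduced shear $g=(g_1,g_2)$ changes $\ft$ to $\ft\circ A_g$, where
\begin{equation}
A_g=\frac{1}{\sqrt{1-|g|^2}}\begin{pmatrix}1+g_1&g_2\\ g_2&1-g_1\end{pmatrix},\qquad \det A_g=1 .
\end{equation}
Isotropic magnification is absorbed into $\Pi$. We assume that $g$ lies in the interior of a known disk $\cG=\{|g|\le g_{\max}\}$ with $g_{\max}<1$.

The lensed source is convolved with the point spread function (PSF), and stationary Gaussian noise is added. The two enter only through the known ratio $w(k)\ge0$ of the PSF power to the noise power. We assume that
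\begin{equation}\label{weight}
w\text{ is even and continuous},\qquad w(0)>0,\qquad \int(1+|k|^4)\,w\,d^2k<\infty .
\end{equation}
Zeros of $w$ are allowed, so a band-limited PSF on a Nyquist-sampled grid is covered. Let $\cH$ be the real Hilbert space of Hermitian functions, $h(-k)=\overline{h(k)}$, with $\langle h,h'\rangle=\int h\,\overline{h'}\,w\,d^2k$. An image is the collection of its linear measurements,
\begin{equation}
Y(h)=\langle h,\ft\circ A_g\rangle+\xi(h),\qquad h\in\cH ,
\end{equation}
where $f$ has law $\Pi$ and $\xi$ is an independent centred Gaussian process with covariance $\langle h,h'\rangle$. We observe $N$ independent images.

Let $p=p_{g,\Pi}$ be the density of an image with respect to pure noise, and let $s=\nabla_g\ln p$ be the score. If $\Pi$ is known, the C-R bound is $J^{-1}/N$, with
\begin{equation}
J=\E[ss^T].
\end{equation}
The bound of ZZL is a different quantity. They model a moment of the image as $G_1=X+g_1B$, where the joint PDF $P_S(X,B)$ is even in $X$. Their Appendix~B reaches the information on the left of
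\begin{equation}
\int dX\,\frac{[\int dB\,B\,\partial_XP_S]^2}{\int dB\,P_S}\ \le\ \iint dX\,dB\,\frac{B^2(\partial_XP_S)^2}{P_S}.
\end{equation}
This is the Cauchy--Schwarz inequality, and the right side is the information in the pair $(G_1,B)$. That pair is itself only a summary of the image.

\subsection{Nulling the Asymmetry with Soft Bins}\label{soft}

A \emph{filter} is a nonzero, smooth, compactly supported Hermitian function $t(k)$. It is \emph{admissible} at a trial shear $g'$ if the support of $t\circ A_{g'}$ lies in $\{w>0\}$. Its output and its noise variance are then
\begin{equation}
Z(t)=Y\!\left(\frac{t\circ A_{g'}}{w}\right),\qquad \sigma^2(t)=\int\frac{|t\circ A_{g'}|^2}{w}\,d^2k .
\end{equation}
Shearing a Fourier filter in order to null a signal is an idea of Bernstein (2010).

At $g'=g$, the output is $X(t)=\int t\,\overline{\ft}\,d^2k$ plus noise. For the rotated filter $t_\theta=t\circ R_\theta$, isotropy gives $X(t_\theta)$ the same PDF as $X(t)$. The outputs still have different PDFs in general, because $\sigma(t_\theta)\ne\sigma(t)$. We correct this by blurring each output with the noise of the other. If $t$ and $t_\theta$ are both admissible and $u$ is a bin boundary, put
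\begin{equation}\label{psi}
\psi(g';t,\theta,u)=\Phi\!\left(\frac{u-Z(t)}{\sigma(t_\theta)}\right)-\Phi\!\left(\frac{u-Z(t_\theta)}{\sigma(t)}\right),
\end{equation}
where $\Phi$ is the standard normal distribution function. At $g'=g$, both terms have the mean
$\E\,\Phi\big([u-X(t)]/\sqrt{\sigma^2(t)+\sigma^2(t_\theta)}\,\big)$. Therefore
\begin{equation}\label{null}
\E\,\psi(g;t,\theta,u)=0
\end{equation}
for every population, with no expansion in shear or in noise. Eq.~(\ref{psi}) is what one obtains by adding noise, counting in sharp bins, and then averaging over the added noise, as in the Rao--Blackwell theorem.

Let $\cS$ be the closed linear span of all the $\psi(g;t,\theta,u)$ in mean square under $(g,\Pi)$. Let $e$ be the componentwise orthogonal projection of the score $s$ on $\cS$. The information carried by the symmetries is
\begin{equation}
I=\E[ee^T]\le J .
\end{equation}

\section{Soft Bins in Shear Measurement}\label{measure}

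\subsection{Shear Estimator}

Appendix~\ref{attain} constructs a fixed list $\psi_1(g'),\psi_2(g'),\dots$ of statistics of the form (\ref{psi}), each multiplied by a smooth cutoff in $g'$. The list depends only on $w$ and $\cG$. Take any sequence $m=m_N\to\infty$, put $\Psi=(\psi_1,\dots,\psi_m)^T$, and let $\bar\Psi$ be its average over the $N$ images.

First choose $\tilde g\in\cG$ to minimize $|\bar\Psi(g')|$. At $\tilde g$, let $\hat D$ be the $m\times2$ derivative of $\bar\Psi$, and let $\hat C$ be the sample average of $\Psi\Psi^T$. We measure the asymmetry by
\begin{equation}
\chi^2(g')=N\,\bar\Psi(g')^T\hat Q\,\bar\Psi(g'),\qquad \hat Q=(\hat C+\lambda\mathbf 1)^{-1},\qquad\lambda=N^{-1/5}.
\end{equation}
The regularization of the covariance follows Carrasco \& Florens (2000). One Gauss--Newton step on $\chi^2$ gives the estimator
\begin{equation}\label{est}
\hat g=\tilde g-\hat I^{-1}\hat D^T\hat Q\,\bar\Psi(\tilde g),\qquad \hat I=\hat D^T\hat Q\hat D .
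\end{equation}
If $\hat I$ is singular, we set $\hat g=\tilde g$. No prior, training set or calibration simulation is used.

\subsection{Constant Shear Recovery}

To compare $\hat g$ with all other methods, including biased ones, we use the worst error near the truth. For $0<\epsilon<1$ define
\begin{equation}
\cU_\epsilon=\big\{(g',(1-\epsilon)\Pi+\epsilon\nu):\ g'\in\cG,\ |g'-g|<\epsilon,\ \nu\in\cP\big\}.
\end{equation}
Within this set, only a fraction $\epsilon$ of the population is unknown. Fix a direction $b\in\mathbb R^2\setminus\{0\}$ and a cap $L_0>0$ on the loss. The risk of an estimator $g^*$ is
\begin{equation}
\mathcal R_{N,\epsilon}(g^*)=\sup_{(g',\Pi')\in\cU_\epsilon}\E_{g',\Pi'}\min\big\{N[b\cdot(g^*-g')]^2,\,L_0\big\}.
\end{equation}
Appendices \ref{prelim}--\ref{attain} prove our main result.

\begin{theorem}\label{main}
Let $\Pi\in\cP$ have some light away from the origin, that is, $\iint|x|^2f(dx)\,\Pi(df)>0$. Then $I$ is positive definite. Put $r_*=\E\min\{(b^TI^{-1}b)\,\zeta^2,L_0\}$, with $\zeta$ standard normal.

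(a) $\sqrt N(\hat g-g)$ converges in law to a centred Gaussian with covariance $I^{-1}$, and $\hat I\to I$ in probability.

(b) For every $\epsilon$, every sequence of estimators satisfies
$\liminf_{N\to\infty}\mathcal R_{N,\epsilon}(g^*)\ge r_*$.
This includes estimators that are randomized or are designed with knowledge of $\cU_\epsilon$.

(c) The estimator (\ref{est}) reaches this bound:
$\lim_{\epsilon\to0}\limsup_{N\to\infty}\mathcal R_{N,\epsilon}(\hat g)=r_*$.
\end{theorem}

Part (a) leaves no multiplicative or additive bias at the scale of the statistical error, and it supplies the error bars. Letting $L_0\to\infty$ in (b) shows that no function of the images has an asymptotic worst-case mean squared error below $b^TI^{-1}b/N$.

\subsection{The Cost of an Unknown Population}

Whether $I$ equals $J$ is decided by the weight seen from the source plane, $w_g=w\circ A_g^{-1}$. Its reciprocal is the spectrum of the deconvolved and unsheared noise. Appendix~\ref{adapt} proves the following.

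\begin{theorem}\label{second}
(a) If $w_g\circ R=w_g$ for some rotation $R\ne\pm\mathbf 1$, then $I=J$ for every $\Pi\in\cP$.

(b) Otherwise $I\ne J$ on a subset of $\cP$ that is open and dense in total variation.

(c) In all cases $J^-\le I\le J$. Here $J^-$ is the Fisher matrix at $(g,\Pi)$ for images with the fixed weight $w^-$ determined by $w^-_g=\min(w_g,\,w_g\circ R_{\pi/2})$.
\end{theorem}

\section{Examples}\label{examples}

\subsection{Round PSF and Added Noise}

Suppose that $w$ is radial. At $g=0$, Theorem~\ref{second}(a) shows that $\hat g$ reaches the C-R bound of an observer who knows the full distribution of galaxy images. At $g\ne0$, the connected component of $\{w_g>w(0)/2\}$ containing the origin is a non-circular ellipse, so case (b) applies. For a generic population that bound is then out of reach of every method, although the PSF is round.

For general $w$ and $g=0$, adding a noise field rotated by $90^\circ$ (Sheldon \& Huff 2017) leaves the weight $(1/w+1/(w\circ R_{\pi/2}))^{-1}\le w^-$. Added noise cannot increase Fisher information. By Theorem~\ref{second}(c), $I^{-1}$ is thus at most the C-R bound of the renoised images, even with their population known.

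\subsection{Faint Sources}

Take $g=0$, multiply all fluxes by $\rho$, and let $\rho\to0$. Let $\mu=\int\ft\,\Pi(df)$ be the mean transform before dimming. It is radial, and its derivative with respect to $g_1$ is $h=k\mu'(k)\cos2\vartheta$ in polar coordinates $(k,\vartheta)$. By eqs.~(\ref{dens}) and (\ref{pdot}),
\[
p=1+O(\rho),\qquad \partial_{g_1}p=\rho Y(h)+O(\rho^2)
\]
in every $L^\alpha$ under pure noise. Split $h=h_0+h_1$, with $h_0$ radial and $h_1$ orthogonal in $\cH$ to all radial functions.

Choosing $q=\rho Y(h_0)$ in eq.~(\ref{dual}) gives $I_{11}\le\rho^2\|h_1\|^2+o(\rho^2)$. The minimizer $q$ in eq.~(\ref{dual}) is uncorrelated with $Y(h_1)$ under pure noise, by Lemma~\ref{sym}(iii) applied to $T_{1/2}q\in L^2$. The Cauchy--Schwarz inequality then gives the matching lower bound. Hence
\begin{equation}
\frac{I_{11}}{\rho^2}\to\int_0^\infty dk\,k^3\mu'(k)^2\Big[\int w\,d\vartheta\Big]\Big[\langle\cos^22\vartheta\rangle_k-\langle\cos2\vartheta\rangle_k^2\Big],
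\end{equation}
where $\langle\cdot\rangle_k$ is the average over the circle of radius $k$ with weight $w$. The limit of $J_{11}/\rho^2$ is the same without the subtracted term. That term is the part of the shear signal that a change of radial profile can imitate.

The moments used by ZZL come from the power spectrum and are unchanged by $Y\to-Y$. The even part of $\partial_{g_1}p$ is $O(\rho^2)$, so any such statistic has Fisher information $O(\rho^4)$. The ratio of its C-R bound to the asymptotic variance of $\hat g$ therefore diverges at least as $\rho^{-2}$. This particular gain uses the known reference points.

\subsection{Miscentred Sources}

Isotropy about the reference point cannot simply be dropped. Appendix~\ref{lower} shows the following.

\begin{proposition}\label{offset}
Fix any $y_0>0$. Enlarge $\cU_\epsilon$ by allowing $\nu$ to be a finite mixture of populations translated by vectors shorter than $y_0$. Then $\mathcal R_{N,\epsilon}(g^*)\to L_0$ for every sequence of estimators and every $L_0$.
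\end{proposition}

No estimator then keeps an $N^{-1/2}$ error uniformly. This does not conflict with the use of translation-invariant power spectra on finite stamps. That practice assumes a known limit on the extent of every image, whereas (\ref{size}) allows faint light at any distance.

\section{Summary and Discussions}\label{summary}

Comparing the PDFs of rotated filter outputs in soft bins gives null tests that hold exactly for noisy images, at any shear $|g|<1$ and for an anisotropic PSF. Together these tests contain all the shear information that is available when the population is unknown. The resulting error is the local asymptotic minimax error for the full images, and Theorem~\ref{second} determines when it equals the C-R bound of a known population.

The results concern a constant shear, a common known PSF, stationary Gaussian noise and untruncated images. We do not treat source Poisson noise, selection, centroids estimated from the same data, or the shear-shear correlation also studied by ZZL. The theorems are asymptotic in $N$, and we have not tested the estimator on simulated images. The rate of convergence will depend on the choice and order of the filters, which remain to be optimized for a real survey.

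\appendix

\section{Symmetric Densities}\label{prelim}

We work in the source plane of a reference shear $g_0$, which is $g$ unless stated otherwise. That is, we use $A_{g_0}k$ as the wave vector, write $w$ for $w_{g_0}$, and set $\Omega=\{w>0\}$. Then $Z(t)=Y(t/w)$, and $t$ is admissible when its support lies in $\Omega$. The symbols $\E_0$ and $L^\alpha$ refer to pure noise, with $1\le\alpha<\infty$.

Let $\cE(h)=\exp[Y(h)-\|h\|^2/2]$. The Cameron--Martin formula gives
\begin{equation}\label{dens}
p_{g',\Pi}=\int\cE(\ft\circ A_{g'}A_{g_0}^{-1})\,\Pi(df).
\end{equation}
We write $p_\nu$ for $p_{g,\nu}$. The derivative of $p$ at $g$ in a direction $a\in\mathbb R^2$ is
\begin{equation}\label{pdot}
\dot p=\int\big[Y(D_a\ft)-\langle D_a\ft,\ft\rangle\big]\cE(\ft)\,\Pi(df),
\end{equation}
where $D_a=(K_ak)\cdot\nabla_k$ and $K_a=(a\cdot\nabla_gA_g)A_g^{-1}$ is traceless.

By (\ref{size}) and (\ref{weight}), the argument of $\cE$ in (\ref{dens}) and its first two derivatives in $g'$ are bounded in $\cH$. Also $\E_0\cE(h)^\alpha=e^{\alpha(\alpha-1)\|h\|^2/2}$ for all real $\alpha$. By the inequalities of Jensen and H\"older, $p$ is differentiable in $g'$ in every $L^\alpha$, and $p$, $1/p$ and $\dot p$ are bounded in every $L^\alpha$, uniformly on $\cG\times\cP$. With the notation $|v|_p^2=\E_0[v^2/p]$, Cauchy--Schwarz in (\ref{pdot}) gives
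\begin{equation}\label{Jbound}
a^TJa=|\dot p|_p^2\le\int\|D_a\ft\|^2\,\Pi(df)\le C|a|^2\qquad\text{uniformly on }\cG\times\cP .
\end{equation}

We use the following facts about Gaussian spaces (see Janson 1997).

\emph{Chaos expansion.} Each $q\in L^2$ has permutation-symmetric Hermitian kernels $q_n(k)$, where $k=(k_1,\dots,k_n)\in\Omega^n$, such that
\[
\E_0[q\varphi]=\sum_{n\ge0}\frac1{n!}\int q_n\,\overline{\varphi_n}\,w^{\otimes n}.
\]
The kernels of $\cE(h)$ are $h^{\otimes n}$.

\emph{Ornstein--Uhlenbeck operators.} For $0<\rho<1$, let $T_\rho q$ be the average of $q(\rho Y+\sqrt{1-\rho^2}\,\xi')$ over an independent noise $\xi'$. It is a self-adjoint Markov operator, $T_\rho q\to q$ in $L^\alpha$ as $\rho\to1$, and $T_\rho\cE(h)=\cE(\rho h)$. The last identity extends analytically to imaginary multiples of $h$. For $1<\alpha\le\beta<\infty$, $T_\rho$ maps $L^\alpha$ into $L^\beta$ when $\rho^2\le(\alpha-1)/(\beta-1)$ (Nelson 1973). For $\alpha>1$ and $q\in L^\alpha$, the map $\rho\mapsto T_\rho q\in L^\alpha$ is real analytic on $(0,1)$ (Stein 1970, Ch.~III).

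In particular $T_\rho p_\nu=p_{\nu^\rho}$, where $\nu^\rho\in\cP$ is $\nu$ with all fluxes multiplied by $\rho$.

For $q\in L^1$ define
\[
F_q(t)=e^{\sigma^2(t)/2}\,\E_0\big[q\,e^{iZ(t)}\big].
\]
We call $q$ \emph{symmetric} if $F_q(t)=F_q(t_\theta)$ whenever $t$ and $t_\theta$ are admissible. Rotations act on all components of $(k_1,\dots,k_n)$ at once.

\begin{lemma}\label{sym}
(i) $q$ is symmetric if and only if $\E_0[q\psi]=0$ for all statistics (\ref{psi}) at $g_0$.

(ii) Every $p_\nu$ with $\nu\in\cP$ is symmetric, and $T_\rho$ preserves symmetry.

(iii) If $q\in L^2$ is symmetric, then for each $\theta$ we have $q_n(R_\theta k)=q_n(k)$ for almost all $k$ with $k,R_\theta k\in\Omega^n$.
\end{lemma}

\begin{proof}
(i) Consider the signed law of $Z(t)$ under $q$, convolved with a Gaussian of variance $\sigma^2(t_\theta)$, and the same object with $t$ and $t_\theta$ exchanged. As a function of $u$, $\E_0[q\psi]$ is the difference of their distribution functions. Their Fourier transforms at $\tau$ are $F_q(\tau t)$ and $F_q(\tau t_\theta)$ times the same nonzero factor.

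(ii) Use (\ref{null}) with (i), and $F_{T_\rho q}(t)=F_q(\rho t)$.

(iii) The chaos expansion gives $F_q(\tau t)=\sum_n\frac{(i\tau)^n}{n!}\int q_n\,\bar t^{\otimes n}$. So $q_n-q_n\circ R_{-\theta}$ integrates to zero against $\bar t^{\otimes n}$ for every filter supported in $\Omega\cap R_\theta\Omega$. By polarization the same holds for products of $n$ different filters. These filters span all complex test functions on $\Omega\cap R_\theta\Omega$, because this set is invariant under $k\to-k$. The difference therefore vanishes almost everywhere on $(\Omega\cap R_\theta\Omega)^n$.
\end{proof}

By (i), a square-integrable statistic $r$ is orthogonal to $\cS$ exactly when $rp$ is symmetric. The norm of $a\cdot e$ is the distance from $a\cdot s$ to $\cS^\perp$, so
\begin{equation}\label{dual}
a^TIa=\min\big\{|\dot p-q|_p^2:\ q\text{ symmetric}\big\}.
\end{equation}
The minimizer $q=p\,a\cdot(s-e)$ has $\E_0q=0$. Since $q=(q/\sqrt p)\sqrt p$, it lies in $L^\alpha$ for every $\alpha<2$.

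\begin{lemma}\label{ident}
Under the hypothesis of Theorem~\ref{main}, $p_{g,\Pi}$ is symmetric relative to $g_0$ only if $g_0=g$, and $I$ is positive definite.
\end{lemma}

\begin{proof}
The function $\mu=\int\ft\,\Pi(df)$ is radial and $C^2$, with $\mu(k)=\mu(0)-c|k|^2+o(|k|^2)$ for some $c>0$. The first kernel of $p_{g,\Pi}$ is $\mu\circ A_gA_{g_0}^{-1}$. If $p_{g,\Pi}$ is symmetric, this kernel is radial near $0$ by Lemma~\ref{sym}(iii). Then $A_gA_{g_0}^{-1}$, which has determinant one, is orthogonal, and $A_g^2=A_{g_0}^2$. The traceless part of $A_g^2$ has components $2g/(1-|g|^2)$, which define a diffeomorphism from the unit disk to the plane. Hence $g=g_0$.

If $a^TIa=0$, then $\dot p$ is symmetric by (\ref{dual}). Its first kernel is $D_a\mu=-2c\,k^TS_ak+o(|k|^2)$, where $S_a=(K_a+K_a^T)/2$ is traceless. This is radial only if $S_a=0$. But $a\cdot\nabla_g(A_g^2)=2A_gS_aA_g$, so the map $a\mapsto S_a$ is injective and $a=0$.
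\end{proof}

\section{Completeness of the Symmetries}\label{complete}

The next lemma says that any change of the image distribution that passes all the tests can be imitated by a change of population.

\begin{lemma}\label{span}
Let $2\le\alpha<\infty$. Every symmetric $q\in L^\alpha$ is an $L^\alpha$ limit of finite linear combinations of the $p_\nu$, $\nu\in\cP$.
\end{lemma}

\begin{proof}
Let $\alpha'$ be the conjugate exponent, and let $\varphi\in L^{\alpha'}$ satisfy $\E_0[\varphi p_\nu]=0$ for all $\nu\in\cP$. By the Hahn--Banach theorem it suffices to prove $\E_0[\varphi q]=0$. In Steps 1 and 2 we assume $\varphi\in L^2$.

\emph{Step 1.} The empty source has $p_\nu=1$, so $\varphi_0=0$. For $n\ge1$ put $G_n=\overline{\varphi_n}\,w^{\otimes n}$, extended by zero outside $\Omega^n$. It is integrable because $w$ is. We claim that
\begin{equation}\label{orbit}
U_n(k):=\int_0^{2\pi}G_n(R_\theta k)\,d\theta=0\quad\text{for almost all }k .
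\end{equation}
Let $\nu$ be the law of a uniformly rotated copy of $\rho f$, for a source $f$ and $0\le\rho\le1$. The chaos expansion gives $\sum_n\frac{\rho^n}{n!}\int U_n\ft^{\otimes n}=0$, so each term vanishes. Take $f=\sum_{j=1}^nc_j\delta_{x_j}$, with arbitrary positions $x_j$ and fluxes $c_j\ge0$ small enough for (\ref{size}). Then $\int U_n\ft^{\otimes n}$ is a polynomial in the $c_j$ that vanishes on a cube. Its coefficient of $c_1\cdots c_n$ is $n!$ times the Fourier transform of $U_n$ at $(x_1,\dots,x_n)$. This proves (\ref{orbit}).

\emph{Step 2.} Let $\omega(k)$ be the measure of $\{\theta\in[0,2\pi):R_\theta k\in\Omega^n\}$. It is rotation invariant, and positive on the open set $\Omega^n$. Since $G_nq_n$ is integrable, Fubini's theorem and Lemma~\ref{sym}(iii) give
\[
\int G_nq_n=\int_{\Omega^n}\frac{dk}{\omega(k)}\int_0^{2\pi}(G_nq_n)(R_\theta k)\,d\theta=\int_{\Omega^n}\frac{q_n(k)U_n(k)}{\omega(k)}\,dk=0 .
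\]
Summing over $n$, we get $\E_0[\varphi q]=0$.

\emph{Step 3.} For general $\varphi\in L^{\alpha'}$ we have $\E_0[(T_\rho\varphi)p_\nu]=\E_0[\varphi p_{\nu^\rho}]=0$. If $\rho^2\le\alpha'-1$, then $T_\rho\varphi\in L^2$, and Steps 1 and 2 give $\E_0[\varphi\,T_\rho q]=\E_0[(T_\rho\varphi)q]=0$. By analyticity this holds for all $0<\rho<1$. Now let $\rho\to1$.
\end{proof}

\section{The Lower Bound}\label{lower}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Put $a=I^{-1}b$ and $V=b\cdot a=a^TIa=b^TI^{-1}b$. Given $\eta>0$, we construct a path in $\cU_\epsilon$ with shear $g+\tau a$ and Fisher information at most $V+\eta$. Let $q$ be the minimizer in (\ref{dual}). It need not be integrable enough for Lemma~\ref{span}, so we first smooth it, and we add dimmed sources to the population to control the error.

Fix $0<\delta<\min(\epsilon/2,1/4)$ and put $p^\circ=(1-2\delta)p+\delta T_\rho p$. We claim that
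\begin{equation}\label{smooth}
|q-T_\rho q|_{p^\circ}\to0\qquad(\rho\to1).
\end{equation}
Cauchy--Schwarz gives $(T_\rho q)^2\le T_\rho p\cdot T_\rho(q^2/p)$, and hence
\[
\frac{(q-T_\rho q)^2}{p^\circ}\le\frac{2}{1-2\delta}\,\frac{q^2}{p}+\frac2\delta\,T_\rho\Big(\frac{q^2}{p}\Big).
\]
The left side tends to zero in probability. The right side converges in $L^1$, so the left side is uniformly integrable along any sequence $\rho\to1$. This proves (\ref{smooth}).

For fixed $\rho<1$, the function $T_\rho q$ is symmetric and has mean zero. It lies in some $L^\beta$ with $\beta>2$, by Nelson's theorem, because $q\in L^\alpha$ for all $\alpha<2$. Lemma~\ref{span} approximates it in $L^\beta$ by sums $q'=\sum_{j=1}^lc_jp_{\nu_j}$. Since $\sum_jc_j=\E_0q'\to0$, we can arrange $\sum_jc_j=0$ by adding a multiple of the density $1$ of the empty source. By H\"older's inequality and the moments of $1/p$, we can make $|T_\rho q-q'|_p$ as small as we wish.

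Let $\bar\nu=l^{-1}\sum_j\nu_j$ and
\[
\Pi_\tau=(1-2\delta)\Pi+\delta\Pi^\rho+\delta\bar\nu-\tau\sum_jc_j\nu_j .
\]
For small $|\tau|$ this is a population with $\Pi_\tau\ge(1-\epsilon)\Pi$, so $(g+\tau a,\Pi_\tau)\in\cU_\epsilon$. At $\tau=0$ the image density is $p'=p^\circ+\delta p_{\bar\nu}$. Its $\tau$-derivative exists in every $L^\alpha$ and equals
\[
v=(\dot p-q)+(T_\rho q-q')+(q-T_\rho q)+\delta\big(\dot p_{\Pi^\rho}+\dot p_{\bar\nu}-2\dot p\big).
\]
As $1/p'$ has all moments, the path is differentiable in quadratic mean, with Fisher information $|v|_{p'}^2$. The density $p'$ dominates each of $(1-2\delta)p$, $p^\circ$, $\delta p_{\Pi^\rho}$ and $\delta p_{\bar\nu}$. Together with (\ref{Jbound}) this gives
\[
|v|_{p'}\le\frac{\sqrt V+|T_\rho q-q'|_p}{\sqrt{1-2\delta}}+|q-T_\rho q|_{p^\circ}+C\sqrt\delta ,
\]
where $C$ does not depend on $\delta$, $\rho$ or $q'$. Choosing first $\delta$, then $\rho$, and then $q'$, we obtain $|v|_{p'}^2\le V+\eta$.

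We now use the H\'ajek--Le Cam theorem (van der Vaart 1998, Theorem 8.11). Suppose a one-parameter family is differentiable in quadratic mean at $0$ with information $i_0>0$, and the loss $\ell(x)\ge0$ is a non-decreasing function of $|x|$. Then all estimators $\tau^*$ from $N$ independent samples satisfy, for every $\tau_0>0$,
\[
\liminf_{N\to\infty}\sup_{|\tau|<\tau_0}\E_\tau\,\ell\big(\sqrt N(\tau^*-\tau)\big)\ge\E\,\ell(\zeta/\sqrt{i_0}).
\]
Extra random numbers can be treated as data that carry no information. We may also take $i_0=V+\eta$ exactly, by attaching an independent Gaussian measurement of $\tau$ to each image, which $g^*$ ignores. Applying the theorem to $\tau^*=b\cdot(g^*-g)/V$ gives
\[
\liminf_{N\to\infty}\mathcal R_{N,\epsilon}(g^*)\ge\E\min\{V^2\zeta^2/(V+\eta),\,L_0\}.
\]
Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{offset}]
Translation by $y$ multiplies $\ft^{\otimes n}$ by $e^{-iy\cdot k_+}$, where $k_+=k_1+\dots+k_n$. Suppose that $\varphi\in L^2$ annihilates the densities of all the translated populations. Step 1 of Lemma~\ref{span} gives $\varphi_0=0$ and
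\[
\int_0^{2\pi}G_n(R_\theta k)\,e^{-iy\cdot R_\theta k_+}\,d\theta=0
\]
for almost all $k$ and all rational $y$ with $|y|<y_0$. For almost all $k$, the left side is the Fourier transform of a finite measure on a circle of radius $|k_+|>0$. It is entire in $y$, so it vanishes identically. Thus $G_n=0$ and $\varphi=0$. By Step 3, Lemma~\ref{span} holds for the enlarged class and for every $q\in L^\alpha$, symmetric or not.

Translated sources obey (\ref{size}) with a larger $\Lambda$, so (\ref{Jbound}) and the moment bounds remain valid. Repeating the construction above with $a=b$ and $q=\dot p$ gives a path with information at most $\eta$. The limiting risk is at least $\E\min\{|b|^4\zeta^2/\eta,L_0\}$, which tends to $L_0$ as $\eta\to0$.
\end{proof}

\section{Attaining the Bound}\label{attain}

\emph{The list of statistics.} Choose a countable set of filters such that every filter is a uniform limit of members supported in arbitrarily small neighbourhoods of its support. Take $t$ in this set and rational $\theta$ and $u$. The set of $g'$ in the unit disk at which $t$ and $t_\theta$ are admissible is open. For each open disk $O$ with rational centre and radius whose closure lies in that set, take a smooth cutoff $\eta_O(g')\ge0$ that is positive exactly on $O$. Enumerate the products $\eta_O(g')\psi(g';t,\theta,u)$.

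Where $t$ is admissible, $g'\mapsto(t\circ A_{g'})/w$ is a smooth map into $\cH$ (in the image-plane notation of \S\ref{soft}). By Sobolev embedding, $Z(t)$ has a version that is smooth in $g'$, and its $C^2$ norm on $O$ has all moments. We multiply the $j$th product by a positive constant so that the result $\psi_j$ satisfies
\[
|\psi_j|\le2^{-j},\qquad\big\|\,\|\psi_j\|_{C^2(\cG)}\big\|_{L^4}\le2^{-j}.
\]
Then $|\Psi|\le1$, and $\Xi=\sum_j\|\psi_j\|_{C^2(\cG)}$ lies in $L^4$. At each $g'$, every statistic (\ref{psi}) is a bounded limit in probability of multiples of the $\psi_j(g')$. Hence the $\psi_j(g)$ span a dense subspace of $\cS$, and the $\psi_j(g_0)$ suffice in Lemma~\ref{sym}(i).

\begin{proof}[Proof of Theorem~\ref{main}(a) and (c)]
We allow the truth to vary with $N$. Let $g_N\to g$, and let $\Pi_N\in\cP$ tend to $\Pi$ in total variation. Write $\E_N$ for the corresponding expectation. The densities converge to $p$ in $L^2$, and $\E_N\Xi^2$ is bounded. Orders of random quantities below are meant in probability, and no constant depends on $m$.

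\emph{The first estimate.} Let $M_N(g')=\E_N\Psi(g')$, padded with zeros to an element of $\ell^2$. Since $\Xi\in L^2$, it converges in $C^2(\cG)$ to $M(g')=(\E\psi_j(g'))_{j\ge1}$. By (\ref{null}), $M_N(g_N)=0$. By Lemmas \ref{sym} and \ref{ident}, $M$ vanishes only at $g$. Differentiating $\E_0[\psi_j(g')p_{g',\Pi}]=0$ gives
\begin{equation}\label{resp}
\E\,\nabla\psi_j(g)=-\E[\psi_j(g)\,s],
\end{equation}
and likewise at $(g_N,\Pi_N)$. As $I$ is positive definite, the derivative of $M$ at $g$ is injective. Taylor's theorem near $g$ and compactness elsewhere give $|M_N(g')|\ge c|g'-g_N|$ on $\cG$, for some $c>0$ and all large $N$.

The embedding of the Sobolev space $H^2(\cG)$ in $C(\cG)$, applied to each component, gives
\[
\E_N\sup_{\cG}|\bar\Psi-M_N|^2\le C\,\E_N\|\bar\Psi-M_N\|_{H^2}^2\le C'/N .
\]
Since $|\bar\Psi(\tilde g)|\le|\bar\Psi(g_N)|$, we have $c|\tilde g-g_N|\le2\sup|\bar\Psi-M_N|=O(N^{-1/2})$.

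\emph{The information.} Let $D_N$ be the derivative of $M_N$ at $g_N$. Put $C_N=\E_N[\Psi\Psi^T]$ at $g_N$, $Q_N=(C_N+\lambda\mathbf 1)^{-1}$ and $I_N=D_N^TQ_ND_N$. Then
\begin{equation}\label{var}
a^TI_Na=\max_{z\in\mathbb R^m}\big\{-2z^TD_Na-z^TC_Nz-\lambda|z|^2\big\}.
\end{equation}
By (\ref{resp}), the first two terms equal $2\E_N[(z\cdot\Psi)(a\cdot s)]-\E_N(z\cdot\Psi)^2$, with $s$ the score at $(g_N,\Pi_N)$. So $I_N$ is at most the matrix $I$ of $(g_N,\Pi_N)$, and is bounded by (\ref{Jbound}). For a fixed finitely supported $z$, the expression in braces converges to $2\E[(z\cdot\Psi)(a\cdot s)]-\E(z\cdot\Psi)^2$ at $(g,\Pi)$. The supremum of this limit over $z$ is $a^TIa$. Thus every limit point of $I_N$ is at least $I$.

\emph{The Gauss--Newton step.} The bounds on $\Psi$, $\Xi$ and $\tilde g-g_N$ show that $\hat D-D_N$, $\hat C-C_N$ and $\bar\Psi(g_N)$ are $O(N^{-1/2})$ in Hilbert--Schmidt norm. Since $\|\hat Q-Q_N\|\le\lambda^{-2}\|\hat C-C_N\|$, both $\hat D^T\hat Q-D_N^TQ_N$ and $\hat I-I_N$ are $O(\lambda^{-2}N^{-1/2})=o(1)$. Taylor's theorem gives $\bar\Psi(\tilde g)=\bar\Psi(g_N)+\hat D(\tilde g-g_N)+O(1/N)$. Substituting in (\ref{est}),
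\[
\sqrt N(\hat g-g_N)=-\hat I^{-1}\big[D_N^TQ_N\sqrt N\,\bar\Psi(g_N)+o(1)\big].
\]
The first term in the brackets has mean zero and covariance $D_N^TQ_NC_NQ_ND_N\le I_N$. Therefore
\[
\sqrt N(\hat g-g_N)=\frac1{\sqrt N}\sum_{i=1}^N\phi_N(Y_i)+o(1),\qquad\phi_N=-I_N^{-1}D_N^TQ_N\Psi(g_N).
\]
The summands are centred, are bounded by $C/\lambda=o(\sqrt N)$, and have covariance $\Sigma_N\le I_N^{-1}$. By the Lindeberg theorem, every subsequence has a further subsequence along which the limit law is a centred Gaussian with covariance at most $I^{-1}$.

The loss is bounded and continuous, so its expectation has upper limit at most $r_*$ along every such sequence $(g_N,\Pi_N)$. If the double limit in (c) exceeded $r_*$, we could choose $N_i\to\infty$ and points of $\cU_{1/i}$ contradicting this. Together with (b), this proves (c).

For (a), take $(g_N,\Pi_N)=(g,\Pi)$. Then $I_N\le I$, so $I_N\to I$ and $\hat I\to I$. The components of $\phi_N$ lie in $\cS$, and (\ref{resp}) gives $\E[\phi_Ne^T]=\E[\phi_Ns^T]=\mathbf 1$. The covariance of $\phi_N-I^{-1}e$ is therefore $\Sigma_N-I^{-1}$. Hence $I^{-1}\le\Sigma_N\le I_N^{-1}$, and $\Sigma_N\to I^{-1}$.
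\end{proof}

\section{Comparison with the Cram\'er--Rao Bound}\label{adapt}

The kernels $\mu_n=\int\ft^{\otimes n}\,\Pi(df)$ of $p$ are rotation invariant. The antisymmetric part of $K_a$ thus drops out of $\dot p$, whose kernels are $\sum_j(Sk_j)\cdot\nabla_{k_j}\mu_n$ with $S=S_a$. We write $\dot p=\dot p_S$. By the proof of Lemma~\ref{ident}, $S$ ranges over all symmetric traceless matrices.

\begin{proof}[Proof of Theorem~\ref{second}]
(a) If $w\circ R=w$, rotating the image by $R$ preserves the law of the noise. Let $\Gamma$ be the induced map on functions of the image, which replaces each kernel $q_n$ by $q_n\circ R$. Then $\Gamma p=p$ and $\Gamma\dot p_S=\dot p_{R^{-1}SR}$.

Let $q$ be symmetric with $|q|_p<\infty$. For every admissible $t$, the filter $t\circ R$ is admissible and has the same variance. So $q$ and $\Gamma q$ have the same integral against every $e^{iZ(t)}$. The functions $t/w$ are dense in $\cH$, and hence $\Gamma q=q$. The linear functional $S\mapsto\E_0[\dot p_S\,q/p]$ is therefore invariant under $S\mapsto R^{-1}SR$. This map rotates the plane of symmetric traceless matrices by twice the angle of $R$, and is not the identity. The functional must vanish. Thus the score is orthogonal to $\cS^\perp$, so $e=s$ and $I=J$.

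(b) Put $B(\Pi,\nu)=\E_0[p_\nu\,\nabla_gp_{g,\Pi}/p_{g,\Pi}]$. If $I=J$ at $\Pi$, then the components of $s$ lie in $\cS$, while $p_\nu/p\in\cS^\perp$. Hence $B(\Pi,\nu)=0$ for all $\nu$. By the uniform moment bounds, $B$ is continuous in $\Pi$ in total variation. The set of $\Pi$ with $B(\Pi,\nu)\ne0$ for some $\nu$ is thus open, and $I\ne J$ on it. Suppose that it is not dense, so that $B(\cdot,\nu)$ vanishes for all $\nu$ on a neighbourhood of some $\Pi_0$.

For any $\Pi_1\in\cP$, the function $\delta\mapsto B((1-\delta)\Pi_0+\delta\Pi_1,\nu)$ is continuous on $[0,1]$. It is holomorphic on $0<\operatorname{Re}\delta<1$, because the modulus of the denominator is at least $(1-\operatorname{Re}\delta)p_{\Pi_0}$. It vanishes for small $\delta>0$, so $B(\Pi_1,\nu)=0$. Thus $B$ vanishes identically.

Now mix a fraction $\delta$ of $\Pi_1$ with empty fields, divide $B$ by $\delta$, and let $\delta\to0$. This gives $\E_0[\dot p_S\,p_\nu]=0$ for all $S$ and $\nu$, where $\dot p_S$ belongs to $\Pi_1$. Take $\Pi_1$ to be one point source of flux $c=\Lambda/2$, placed uniformly on the unit circle. Then $\mu_n=c^n\mathsf J_0(|k_+|)$, with $\mathsf J_0$ the Bessel function. The $n$th kernel of $\dot p_S$ is $c^n(k_+^TSk_+)\,\mathsf J_0'(|k_+|)/|k_+|$. Apply (\ref{orbit}) to $\varphi=\dot p_S$ for two independent choices of $S$. Since $\mathsf J_0'$ has only isolated zeros, we obtain
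\[
\int_0^{2\pi}e^{2i\theta}\prod_{j=1}^nw(R_\theta k_j)\,d\theta=0
\]
for every $n$ and almost all $k$, and by continuity for all $k$.

So $\cos2\theta$ is orthogonal to the algebra generated by the constants and the functions $\theta\mapsto w(R_\theta k_1)$, $k_1\in\mathbb R^2$. If $w$ has no rotational symmetry other than $\pm\mathbf 1$, these functions separate the points of $\mathbb R/\pi\mathbb Z$. By the Stone--Weierstrass theorem the algebra is dense in $C(\mathbb R/\pi\mathbb Z)$, which is a contradiction.

(c) Since $w^-\le w$, an image with weight $w^-$ can be produced as
\[
Y^-(h)=Y(hw^-/w)+\xi'(h),
\]
where $\xi'$ is an independent centred Gaussian process, linear in $h$, with variance $\int|h|^2w^-(1-w^-/w)$. Conditional expectation given $Y^-$ under pure noise, $q\mapsto q^-$, sends $p$ and $\dot p$ to their counterparts for $w^-$. For a filter admissible for $w^-$, the output of $Y^-$ is $Z(t)$ plus independent Gaussian noise. Hence $F_{q^-}(t)=F_q(t)$, and $q^-$ is symmetric whenever $q$ is. The conditional Cauchy--Schwarz inequality gives $|\dot p^--q^-|_{p^-}\le|\dot p-q|_p$. By (\ref{dual}), the matrix $I^-$ for the weight $w^-$ satisfies $I^-\le I$. Finally, $w^-$ is invariant under $R_{\pi/2}$, so $I^-=J^-$ by (a).
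\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}
Amari, S., \& Kawanabe, M. 1997, Bernoulli, 3, 29\par
Bartelmann, M., \& Schneider, P. 2001, Phys. Rep., 340, 291\par
Bernstein, G. M. 2010, MNRAS, 406, 2793\par
Bernstein, G. M., \& Armstrong, R. 2014, MNRAS, 438, 1880\par
Bernstein, G. M., \& Jarvis, M. 2002, AJ, 123, 583\par
Bickel, P. J. 1982, Ann. Statist., 10, 647\par
Carrasco, M., \& Florens, J.-P. 2000, Econometric Theory, 16, 797\par
Chamberlain, G. 1987, J. Econometrics, 34, 305\par
Janson, S. 1997, Gaussian Hilbert Spaces (Cambridge Univ. Press)\par
Li, H., \& Zhang, J. 2020, arXiv:2012.10899\par
Li, X. 2026, arXiv:2610.39554\par
Lin, S., Li, X., \& Liu, X. 2026, arXiv:2606.25596\par
Lindsay, B. G. 1983, Ann. Statist., 11, 486\par
Nelson, E. 1973, J. Funct. Anal., 12, 211\par
Sheldon, E. S., \& Huff, E. M. 2017, ApJ, 841, 24\par
Stein, C. 1956, Proc. Third Berkeley Symp. Math. Statist. Probab., 1, 187\par
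Stein, E. M. 1970, Topics in Harmonic Analysis Related to the Littlewood--Paley Theory (Princeton Univ. Press)\par
Sun, J., Zhang, J., Cui, L., Sonnenfeld, A., \& Wang, X. 2025, arXiv:2508.10319\par
van der Vaart, A. W. 1998, Asymptotic Statistics (Cambridge Univ. Press)\par
Zhang, J., Zhang, P., \& Luo, W. 2017, ApJ, 834, 8, arXiv:1606.09397 (ZZL)\par}

\end{document}
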